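# Lower Bounds for Incremental Dynamic Programming with Subtraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dynamic programming algorithm is *incremental* if it never adds two previously computed values. When only min and addition are allowed, incremental algorithms are known to be quasi-polynomially weaker than non-incremental ones. We prove lower bounds for incremental algorithms that may use min, max, subtraction and multiplication by real constants, and that must output the exact optimum on all nonnegative real weights. On 0-1 weights, such algorithms can simulate arbitrary Boolean circuits. We give an explicit minimization problem, with integer feasible solutions, that is solved by $s$ operations min and $+$ but requires $2^{s^{\Omega(1)}}$ incremental operations. We also show that an explicit 0-1 problem solved by $O(n^3)$ operations min and $+$ requires $n^{\Omega(\log n)}$ incremental operations, and that the traveling salesman problem on $n$ cities requires $2^{\Omega(\sqrt n)}$.

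*Key words:* Dynamic programming, Tropical circuits, Subtraction, Lower bounds

## 1. Introduction

A finite set $A\subset\mathbb N^N$ of *feasible solutions* defines a minimization problem: given weights $x\in\mathbb R_+^N$, compute the minimum of $\langle a,x\rangle$ over all $a\in A$. It is a *0-1 problem* if $A\subseteq\{0,1\}^N$. Many dynamic programming (DP) algorithms for such problems are *pure*, meaning that their only operations are min or max, and addition. The algorithms of Bellman [1] and of Held and Karp [7] are moreover *incremental*: each addition adds an input weight to a value computed earlier.

Using a construction of Hrubeš and Yehudayoff [9], Jukna [12] showed that being incremental has a price. He gave a 0-1 problem that a pure DP algorithm solves with $O(n^3)$ operations, but for which incremental $(\min,+)$ algorithms need $n^{\Omega(\log n)}$ operations.

This proof, like the classical bounds of Jerrum and Snir [11], analyzes the set of solutions that an algorithm creates. Related results are known when one allows arbitrary linear increments [5], negated inputs [15], or multiplication by positive constants [8]. In all these models an algorithm uses only one of min and max. If it may use both, and may also subtract, then it can simulate any Boolean circuit, and these arguments no longer apply. This leaves the following question.

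- Is incremental DP weak because it is incremental, or only because it is monotone?

We show that it remains weak without monotonicity, and that the gap can be exponential.

An *incremental program* is a sequence of values $g_1,g_2,\dots$, each defined as the minimum or the maximum of one or more *terms*

$$c\cdot g_u+\ell(x).$$

Here $g_u$ is an earlier value, $c$ is any real number, and $\ell$ is any real affine function of the weights. If $c=0$, no earlier value is needed. The *size* of the program is the total number of its terms. The program *solves* a problem if its last value equals the optimum for all nonnegative real weights. Neither the depth nor the reuse of values is restricted. The only linear operation missing is the addition of two computed values.

Our first problem is the generic recursion that uses this operation. Let $[n]=\{0,\dots,n-1\}$. The problem $P_{n,d}$ is to compute $\min_{a\in[n]}f_0(a)$, where $f_d(a)=0$ and

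$$f_{i-1}(a)=\min_{b,c\in[n]}\big\{x_{i,a,b,c}+f_i(b)+f_i(c)\big\},\qquad i=1,\dots,d.\tag{1}$$

Equivalently, we seek a lightest labeling of the complete binary tree of depth $d$, where a node of depth $i-1$ with label $a$ and children labeled $b,c$ costs $x_{i,a,b,c}$. A feasible solution records how many times each weight is paid.

**Theorem 1.** *Let $n$ be sufficiently large and $2\le d\le n^{1/32}$. The problem $P_{n,d}$ is solved by a pure $(\min,+)$ DP algorithm with $O(n^3d)$ operations, but every incremental program solving it has size at least $n^{d/150}$.*

The exponent is optimal up to a constant factor. For $d=\lfloor n^{1/32}\rfloor$, the gap is $s$ versus $2^{s^{\Omega(1)}}$.

The problem $P_{n,d}$ is not a 0-1 problem. For 0-1 problems with polynomial $(\min,+)$ algorithms, depth reduction [10] limits the gap to a quasi-polynomial one. This gap is attained by the problem of [9, 12]. Take a complete binary tree with $n$ nodes. A labeling $h$ of its nodes by elements of $\mathbb Z_n$ is *legal* if the label of each inner node is the sum of the labels of its children. The *tree labeling problem* asks for the minimum, or the maximum, of $\sum_u x_{u,h(u)}$ over all legal $h$. Pure DP solves both versions with $O(n^3)$ operations [12, Lemma 1].

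**Theorem 2.** *Every incremental program solving either version of the tree labeling problem has size $n^{\Omega(\log n)}$.*

The method also limits how much max and subtraction can improve the Held–Karp algorithm.

**Theorem 3.** *Every incremental program solving the traveling salesman problem on $n$ cities has size $2^{\Omega(\sqrt n)}$.*

We know of no earlier super-polynomial lower bound for an explicit problem in this model. Mulmuley's bounds [16] also allow subtraction, but they concern computations of small depth. Unlike the bound in [12], ours count terms rather than values, and they need a large range of weights. Theorem 2 is false if correctness is required only on 0-1 weights (Section 3). For programs with coefficients $0,\pm1$ and no constant terms, integer weights of polynomial bit length suffice (Section 6).

The proofs follow the *ties* in a program. The terms attaining their minimum or maximum form a linear system with two unknowns per equation. The contradictions in this system span the same space as the differences of optimal solutions. When we perturb the weights to break ties among optimal solutions, the system can only lose equations. We show that a small system cannot keep up with all sequences of perturbations.

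Two ingredients come from elsewhere. Lemma 3 uses the standard "smaller half" argument for graphs under edge deletions [2]. Lemmas 4 and 5 adapt the girth doubling by which Fenner, Gurjar and Thierauf [3] isolate a perfect matching.

The upper bounds for $P_{n,d}$ are in Lemma 1. The main lower bound is Lemma 7, and the three theorems are proved after it. All logarithms are to base 2.

## 2. Upper bounds

Theorem 1 says that, up to a polynomial, an incremental program can do no better than to unfold the recursion.

**Lemma 1.** *For $n\ge2$, the problem $P_{n,d}$ is solved by a pure $(\min,+)$ DP algorithm with $O(n^3d)$ operations, and by an incremental one with $n^{O(d)}$ operations.*

*Proof.* The first algorithm is the recursion (1). For the second, let $t_i$ be the number of incremental operations needed to obtain $g+f_i(a)$ from an already computed value $g$. We have

$$g+f_{i-1}(a)=\min_{b,c}\big\{\big((g+x_{i,a,b,c})+f_i(b)\big)+f_i(c)\big\}.$$

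Hence $t_d=0$ and $t_{i-1}\le n^2(2t_i+2)$, which gives $t_0=n^{O(d)}$. Now take $g=0$ and minimize over $a$. ∎

Theorem 2 is tight in the same sense, since $n^{O(\log n)}$ incremental operations suffice for the tree labeling problem [12].

## 3. Incremental programs and linear systems

We first illustrate the power of the model.

*Example.* Pure $(\min,+)$ algorithms need $2^{\Omega(\sqrt n)}$ operations for the minimum spanning tree problem [13]. However, the optimum is a sum of $n-1$ values, each computable by polynomially many min and max operations [14]. Addition distributes over min and max, so each of these computations can be carried out on top of the previous partial sum. This gives an incremental program of polynomial size.

On the values 0 and 1, the operations min, max and $1-g$ are AND, OR and NOT. For 0-1 weights, the optimum of the tree labeling problem is $\max_{j\le n}j\cdot b_j$, where the bit $b_j$ says whether the optimum is at least $j$. These bits have Boolean circuits of polynomial size. So an incremental program of polynomial size is correct on all 0-1 weights. ∎

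A *face* of $A$ is the set of all minimizers in $A$ of some linear form. Thus $A$ is a face, faces are nonempty, and a face of a face is a face. In particular, the vectors of a face that vanish on given coordinates form a face, provided there are any. For a face $F$, let $\operatorname{dir}F$ be the linear span of all differences $a-a'$ with $a,a'\in F$. The set $A$ is *homogeneous* if all its vectors have the same sum of entries.

By a *system* we mean a finite family of equations

$$\alpha p_u+\beta p_v=\lambda .$$

The coefficients $\alpha,\beta$ are real numbers, while the right-hand side $\lambda$ and the unknowns $p_u,p_v$ are vectors in $\mathbb R^N$. For a set $E$ of equations, let $L(E)$ be the space of all vectors $\lambda$ such that "$0=\lambda$" is a real linear combination of equations in $E$. Then $E$ has a solution if and only if $L(E)=0$.

More generally, let $\pi$ be a linear map defined on $\mathbb R^N$. We call $E$ *$\pi$-consistent* if $\pi L(E)=0$. Equivalently, $E$ has a solution after $\pi$ is applied to all right-hand sides.

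A system *tracks* $A$ if there is a collection of pairs $(F,E)$, called *states*, in which $F$ is a face of $A$ and $E$ is a set of equations of the system, such that:

(S1) $L(E)=\operatorname{dir}F$ for every state $(F,E)$;

(S2) some state has $F=A$;

(S3) for every state $(F,E)$ and every face $F'\subseteq F$, there is a state $(F',E')$ with $E'\subseteq E$.

**Lemma 2.** *Let $A$ be homogeneous. If an incremental program of size $S$ solves the minimization problem on $A$, then a system of $S$ equations tracks $A$.*

*Proof.* For each term $c\,g_u+\langle\lambda,x\rangle+\kappa$ in the definition of a value $g_v$, take the equation

$$p_v-c\,p_u=\lambda .$$

For a strictly positive weighting $x$, let $F(x)$ be the face of optimal solutions. Let $E(x)$ be the set of equations whose terms attain their minimum or maximum at $x$. By continuity, $F(x')\subseteq F(x)$ and $E(x')\subseteq E(x)$ for all $x'$ sufficiently close to $x$.

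Call $x$ *stable* if $E(x')=E(x)$ for all $x'$ sufficiently close to $x$ that satisfy $F(x')=F(x)$. For every $x$ there is a stable $x'$ with $F(x')=F(x)$ and $E(x')\subseteq E(x)$. Indeed, among the positive weightings with these two properties, any one with an inclusion-minimal set $E(x')$ is stable. We declare the pairs $(F(x),E(x))$ with stable $x$ to be the states.

Property (S2) holds because all solutions are optimal for the all-1 weighting. For (S3), let $F'\subseteq F(x)$ be the set of minimizers of $\langle\cdot,y\rangle$. For small $\varepsilon>0$ we have $F(x+\varepsilon y)=F'$ and $E(x+\varepsilon y)\subseteq E(x)$, and we then pass to a stable weighting.

For (S1), let $x$ be stable, $F=F(x)$ and $E=E(x)$. A vector $y$ is orthogonal to $L(E)$ if and only if the scalar equations

$$q_v-c\,q_u=\langle\lambda,y\rangle\tag{2}$$

corresponding to $E$ have a solution. So it suffices to show that (2) is solvable exactly when $y$ is orthogonal to $\operatorname{dir}F$.

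Suppose that $y$ is orthogonal to $\operatorname{dir}F$. For small $\varepsilon>0$ we have $F(x+\varepsilon y)=F$, and hence $E(x+\varepsilon y)=E$ by stability. So the numbers $q_v=(g_v(x+\varepsilon y)-g_v(x))/\varepsilon$ solve (2).

Conversely, let $q$ solve (2). By induction on $v$,

$$g_v(x+\varepsilon y)=g_v(x)+\varepsilon q_v$$

for all small $\varepsilon$ of either sign. Indeed, each term of $g_v$ that belongs to $E$ changes by exactly $\varepsilon q_v$, and the other terms still do not attain the minimum or maximum. In particular, the optimum is an affine function of $\varepsilon$ near 0. Its two one-sided derivatives are the minimum and the maximum of $\langle a,y\rangle$ over $a\in F$. They coincide, so $y$ is orthogonal to $\operatorname{dir}F$. ∎

## 4. Inconsistency under deletions

Fix a system of $S\ge2$ equations. The *ends* of an equation are the unknowns occurring in it with a nonzero coefficient. An equation $0=\lambda$ is given one dummy end. We discard all other unknowns, so at most $2S$ remain. Equations with two distinct ends are *edges*, and so every set of equations defines a graph on the unknowns. An edge expresses either of its ends in terms of the other.

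The *defect* $\tau(E,\pi)$ is the smallest number of equations whose removal makes $E$ $\pi$-consistent. Our first lemma says that defects which are eliminated one after another almost add up.

**Lemma 3.** *Let $E_0\supseteq E_1\supseteq\dots\supseteq E_t$, and let $\varphi_j=\psi_j\circ\pi$ for linear maps $\pi,\psi_1,\dots,\psi_t$. If $E_j$ is $\varphi_j$-consistent for every $j\ge1$, then*

$$\sum_{j=1}^t\tau(E_{j-1},\varphi_j)\le(2\log S+5)\cdot\tau(E_0,\pi).$$

*Proof.* Take a set $D\subseteq E_0$ of $\tau(E_0,\pi)$ equations such that $E_0\setminus D$ is $\pi$-consistent. Apply $\pi$ to all right-hand sides, and shift the unknowns by a solution of $E_0\setminus D$. The shift changes no defects. Now all equations in $E_0\setminus D$ have right-hand side 0, and this remains so after applying any $\psi_j$. Put one pebble on each end of each equation of $D$. There are at most $2|D|\le2S$ pebbles.

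A *$j$-cluster* is a connected component of the graph of $E_j\setminus D$, together with all equations of $E_j\setminus D$ on its unknowns. A solution of a cluster is determined by its value at any one unknown. Call a cluster *rigid* if it has only the zero solution, and *loose* otherwise. A loose cluster has a scalar solution $(s_v)$ with all $s_v\neq0$, and its vector solutions are exactly the assignments $p_v=s_vz$. Every $j$-cluster lies in a $(j-1)$-cluster, and is loose if the latter is loose.

At step $j$, choose in each $(j-1)$-cluster $C$ a $j$-cluster $C'$ with the most pebbles. *Charge* all pebbles in $C\setminus C'$. If $C$ is rigid and $C'$ is loose, also charge the pebbles in $C'$. After a charge of the first kind, the number of pebbles in the cluster of the charged pebble has at least halved. A charge of the second kind happens at most once to each pebble. So each pebble is charged at most $\log(2S)+1$ times.

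Now apply $\psi_j$ to the right-hand sides, and let $p$ be a solution of $E_j$. Define an assignment $p'$ on each $(j-1)$-cluster $C$ as follows. If $C$ is loose, take the solution of $C$ that agrees with $p$ on $C'$. If $C$ is rigid, take 0.

Then $p'$ solves $E_{j-1}\setminus D$, and it agrees with $p$ at every pebble not charged at step $j$. Thus every equation of $E_{j-1}$ violated by $p'$ belongs to $D$, and either lies in $E_{j-1}\setminus E_j$ or has a pebble charged at step $j$. Summing over $j$ gives the bound $|D|+2|D|(\log S+2)$. ∎

We next show how a few deletions of coordinates can force a set of equations to become consistent. The *$t$-ball* of $E$ around an unknown $u$ consists of all equations of $E$ whose ends are within distance $t$ of $u$ in the graph of $E$. Call $E$ *$t$-solvable* if each of its $t$-balls has a solution. For $t\ge S$, this means that $E$ itself has a solution.

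The following lemma uses the familiar elimination along paths and loops (cf. [17]). It holds for right-hand sides in any real vector space.

**Lemma 4.** *Let $t\ge1$, and suppose that $t=1$ or $E$ is $t$-solvable. Then there is a set $R$ of at most $5S^2$ vectors with the following property. If $E'\subseteq E$ is not $2t$-solvable, then $L(E')$ contains a nonzero linear combination of at most 18 vectors of $R$.*

*Proof.* Put all right-hand sides into $R$. If $t>1$, then for each unknown $u$ fix a solution $p^u$ of the $t$-ball of $E$ around $u$, and add all its values $p^u_w$ to $R$. Thus $|R|\le S+4S^2$.

Take a path of at most $t$ edges of $E$ from $u$ to $w$. Eliminating its inner unknowns gives an equation $p_w=c\,p_u+z$. Here $z$ is a combination of at most two vectors of $R$. For $t=1$, it is a multiple of a right-hand side. For $t>1$, it equals $p^u_w-c\,p^u_u$. Consequently, for a path of at most $2t$ edges, $z$ is a combination of at most four vectors of $R$.

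Suppose that the $2t$-ball of $E'$ around $u$ has no solution. Using shortest paths, express each of its unknowns as $p_w=c_wp_u+z_w$. Substituting into an equation $e$ of the ball gives an equation

$$\gamma_e\,p_u=y_e,$$

where $y_e$ is a combination of at most nine vectors of $R$. These new equations are linear combinations of equations of $E'$.

They have no common solution $p_u$, since such a solution would extend to the ball. So either $\gamma_e=0$ and $y_e\ne0$ for some $e$, or there are $e,f$ with $\gamma_e\gamma_f\ne0$ and $y_e/\gamma_e\ne y_f/\gamma_f$. The desired vector is $y_e$ in the first case, and $y_e/\gamma_e-y_f/\gamma_f$ in the second. ∎

Let $Q$ be a finite set partitioned into groups of size $r$. Call a set $Z\subseteq Q$ *light* if it contains at most half of each group.

**Lemma 5.** *Suppose that the system tracks $A$ and that $r\ge100\log S$. Let $\rho:\mathbb R^N\to\mathbb R^Q$ be linear. Let faces $F_Z$ be given for all light sets $Z$, such that $F_{Z'}\subseteq F_Z$ whenever $Z\subseteq Z'$, and $\rho(a)$ vanishes on $Z$ for all $a\in F_Z$.*

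*Let $(F_\emptyset,E)$ be a state, and let $D$ be a set of equations such that every nonzero vector in $\rho L(E\setminus D)$ has at least $r^2$ nonzero entries. Then there is a state $(F_Z,E')$, with $Z$ light, such that $E'\setminus D$ is $\rho$-consistent.*

*Proof.* Let $K=\rho L(E\setminus D)$. Choose one element from each group, uniformly and independently. If a nonzero vector of $K$ has $s_i$ nonzero entries in the $i$-th group, then it vanishes on all chosen elements with probability

$$\prod_i(1-s_i/r)\le e^{-r}<S^{-100}.\tag{3}$$

In the rest of the proof, solvability refers to the equations with $\rho$ applied to their right-hand sides. Starting from $(F_\emptyset,E)$, we perform $\lceil\log S\rceil$ phases, for $t=1,2,4,\dots$. Phase $t$ starts with a state $(F_Z,E')$ such that $E'\subseteq E$ and, unless $t=1$, the set $E'\setminus D$ is $t$-solvable.

Apply Lemma 4 to $E'\setminus D$ to get a set $R$. Consider all intersections of $K$ with the span of at most 18 vectors of $R$. There are at most $(5S^2)^{18}\le S^{90}$ nonzero spaces of this form, and each has dimension at most 18.

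Pick a nonzero vector in each of these spaces. By (3) and the union bound, we can choose one element from each group so that none of these vectors vanishes on all chosen elements. Replace each space by its subspace of vectors vanishing on the chosen elements. Every nonzero space loses at least one dimension, so after 18 repetitions all the spaces are zero.

Add all chosen elements to $Z$, obtaining $Z'$. Over all phases, we take at most $18\lceil\log S\rceil\le r/2$ elements from each group, so $Z'$ is light. By (S3), there is a state $(F_{Z'},E'')$ with $E''\subseteq E'$.

Every vector of $\rho L(E''\setminus D)$ lies in $K$, and by (S1) it vanishes on $Z'$. By the choice of $Z'$, no nonzero such vector is a combination of at most 18 vectors of $R$. By Lemma 4, the set $E''\setminus D$ is $2t$-solvable. This completes the phase. In the last phase $2t\ge S$, and so $E''\setminus D$ is $\rho$-consistent. ∎

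Spaces without sparse vectors are supplied by the usual random construction of low-density parity-check matrices (cf. [6]).

**Lemma 6.** *If $226Mr\le q^{3/2}$, then there is a $q\times M$ matrix $H$ whose columns are sums of three, not necessarily distinct, unit vectors, and such that every nonzero real vector in $\ker H$ has more than $r^2$ nonzero entries.*

*Proof.* Choose the $3M$ unit vectors uniformly and independently. If $s$ columns form a minimal dependent set, then no row is nonzero in exactly one of them. So at least $3s/2$ of their $3s$ unit vectors repeat an earlier one. For a fixed set of $s$ columns, this has probability at most $2^{3s}(3s/q)^{3s/2}$. The failure probability is therefore at most

$$\sum_{s=1}^{r^2}\Big(\frac{eM}{s}\Big)^s8^s\Big(\frac{3s}{q}\Big)^{3s/2}\le\sum_{s=1}^{r^2}\Big(\frac{113M\sqrt s}{q^{3/2}}\Big)^s\le\sum_{s=1}^{r^2}2^{-s}<1 .\qquad∎$$

## 5. Lower bounds

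It is convenient to work first with a ternary version of (1). A *derivation* is a labeling of the complete ternary tree of depth $d$ by elements of $[m]$. A node of depth $i-1$ with label $a$, whose children have labels $b_1,b_2,b_3$, *uses the rule* $a\to(b_1,b_2,b_3)$ of *level* $i$. There are $dm^4$ rules. The vector of a derivation records how many times each rule is used. Let $A_{m,d}$ be the set of these vectors. This set is homogeneous.

**Lemma 7.** *Let $k$ be sufficiently large, $m=k^8$ and $1\le d\le\sqrt k$. Then every system tracking $A_{m,d}$ has at least $k^{d/3}$ equations.*

The idea is to measure the defect with respect to the label counts at a given depth. By Lemmas 5 and 6, a fraction $1/k$ of the labels at depth $i+1$ already carries as much defect as is required for all labels at depth $i$. By Lemma 3, the defects of disjoint fractions almost add up. So each level multiplies the bound.

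*Proof.* Suppose that a system of $S<k^{d/3}$ equations tracks $A_{m,d}$. Adding unused equations, we may assume that $S\ge2$. Since $\log S<\sqrt k\log k$ and $k$ is large, we have

$$k\ge100\log S\qquad\text{and}\qquad\theta:=\frac{k-1}{2\log S+5}\ge k^{1/3}.$$

For $0\le i\le d$, let $\sigma_i$ be a linear map into $\mathbb R^m$ that sends the vector of a derivation to the numbers of occurrences of the labels at depth $i$. For $i\ge1$, these numbers are read off from the rules of level $i$, and for $i=0$ from the rules of level 1.

Call a face *$i$-free* if there is a set of allowed rules such that:

- the face consists of the vectors of all derivations using only allowed rules;
- all rules of levels $1,\dots,i$ are allowed;
- each label at depth $i$ can be extended to a labeling of the subtree below it using only allowed rules.

We prove by induction on $i$ that

$$\tau(E,\sigma_i)\ge\theta^{\,i}\quad\text{for every state $(F,E)$ in which $F$ is $i$-free.}\tag{4}$$

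This suffices. The face $A_{m,d}$ is $d$-free, so (S2) and (4) give $S\ge\theta^d\ge k^{d/3}$, a contradiction.

A 0-free face contains derivations with different root labels. By (S1), the set $E$ is then not $\sigma_0$-consistent. This proves (4) for $i=0$.

Assume that (4) holds for some $i<d$, and let $(F,E)$ be a state in which $F$ is $(i+1)$-free. Partition $[m]$ into blocks $B_1,\dots,B_k$ of size $k^7$. Let $\varphi_j$ be $\sigma_{i+1}$ followed by the projection onto the coordinates in $B_j$.

For $0\le j\le k-1$, let $F_j\subseteq F$ consist of the vectors of derivations that have no label from $B_1\cup\dots\cup B_j$ at depth $i+1$. These sets are nonempty, and so they are faces. By (S3), there are states $(F_j,E_j)$ with

$$E=E_0\supseteq E_1\supseteq\dots\supseteq E_{k-1}.$$

For $j\ge1$, the map $\varphi_j$ vanishes on $F_j$, so $E_j$ is $\varphi_j$-consistent. By Lemma 3, there are an index $1\le j\le k-1$ and a set $D$ of equations such that

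$$E_{j-1}\setminus D\ \text{ is $\varphi_j$-consistent}\qquad\text{and}\qquad|D|\le\tau(E,\sigma_{i+1})/\theta .\tag{5}$$

It remains to show that $|D|\ge\theta^i$.

Apply Lemma 6 with $q=k^7$, $M=mk=k^9$ and $r=k$. Its hypothesis holds for $k\ge226^2$. Index the rows of the resulting matrix $H$ by $B_j$. Divide its columns into $m$ groups of size $k$, one group for each label $a$. If a column in the group of $a$ is the sum of the unit vectors of $b_1,b_2,b_3\in B_j$, listed in some fixed order, associate with it the rule $a\to(b_1,b_2,b_3)$ of level $i+1$. These rules are distinct because the columns are distinct. Let $Q$ be the set of these rules, and let $\rho$ be the projection onto the coordinates in $Q$.

For a light set $Z\subseteq Q$, let $G_Z$ consist of the vectors in $F$ whose rules of level $i+1$ all belong to $Q\setminus Z$. Every label $a$ keeps a rule in $Q\setminus Z$, and $F$ is $(i+1)$-free. Hence $G_Z$ is an $i$-free face. It is contained in $F_{j-1}$, because the rules in $Q$ produce only labels from $B_j$.

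Take a state $(G_\emptyset,E')$ with $E'\subseteq E_{j-1}$. On $G_\emptyset$, and hence on $L(E')=\operatorname{dir}G_\emptyset$, we have

$$\varphi_j=H\rho\qquad\text{and}\qquad\sigma_i=J\rho,\tag{6}$$

where $J$ sums the coordinates within each group. By (5) and the first identity in (6), the space $\rho L(E'\setminus D)$ lies in $\ker H$. So each of its nonzero vectors has more than $k^2$ nonzero entries.

Lemma 5 now gives a state $(G_Z,E'')$ such that $E''\setminus D$ is $\rho$-consistent. Since $L(E'')\subseteq\operatorname{dir}G_\emptyset$, the second identity in (6) shows that $E''\setminus D$ is also $\sigma_i$-consistent. The face $G_Z$ is $i$-free, so the induction hypothesis yields

$$|D|\ge\tau(E'',\sigma_i)\ge\theta^i .$$

Together with (5), this proves (4) for $i+1$. ∎

Theorems 1 and 2 follow by reductions. Substituting linear forms with nonnegative coefficients for the weights turns an incremental program into another one of the same size. For a weighting $x$ of the rules of $A_{m,d}$, call the form $3^d\sum_e x_e$ the *prohibitive weight*. It is at least the weight of any derivation. So labelings that pay it can be ignored in the minimization problems below.

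*Proof of Theorem 1.* The upper bound is in Lemma 1. For the lower bound, let $k$ be the largest integer with $(k^8+1)^2\le n$, and put $m=k^8$ and $d'=\lfloor d/2\rfloor$. For large $n$, we have $1\le d'\le\sqrt k$. We reduce the minimization problem on $A_{m,d'}$ to $P_{n,d}$.

At even depths of the binary tree, use the symbols of $[m]\cup\{*\}$ as labels. At odd depths, use ordered pairs $[b,c]$ of these symbols. For $1\le i\le d'$, assign weights to the binary rules as follows.

- At level $2i-1$, the rule $a\to([b_1,b_2],[b_3,*])$ with $a,b_1,b_2,b_3\in[m]$ gets the weight of the ternary rule $a\to(b_1,b_2,b_3)$ of level $i$.
- At level $2i-1$ with $i>1$, the rule $*\to([*,*],[*,*])$ gets weight 0.
- At level $2i$, each rule $[b,c]\to(b,c)$ gets weight 0.

If $d$ is odd, all rules of level $d$ get weight 0. All remaining rules get the prohibitive weight of $A_{m,d'}$.

The labelings avoiding these remaining rules encode exactly the ternary derivations, and have the same weights. By Lemmas 2 and 7, the program has size at least $k^{d'/3}\ge k^{d/9}$. Since $k=(1-o(1))n^{1/16}$, this is at least $n^{d/150}$ for large $n$. ∎

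*Proof of Theorem 2.* Consider minimization first. Let the binary tree have depth $\delta$, so that $n=2^{\delta+1}-1$. Put $k=\lfloor n^{1/32}\rfloor$, $m=k^8$ and $d=\lfloor\delta/2\rfloor$. Then $m^4\le n$, and $1\le d\le\sqrt k$ for large $n$.

Mark the root. For every marked node $u$ of depth less than $2d$, mark three of its grandchildren $v_1,v_2,v_3$, and denote the fourth by $u^*$. The marked nodes form a ternary tree of depth $d$. Going down from the root, assign to each marked node $u$ a number $\omega_u\in\{1,m,m^2,m^3\}$ so that $\omega_u,\omega_{v_1},\omega_{v_2},\omega_{v_3}$ are always distinct.

At a marked node $u$, give weight 0 to the labels $a\omega_u$ with $a\in[m]$, and the prohibitive weight to all other labels. Suppose that a legal labeling gives $u$ the label $a\omega_u$ and each $v_j$ the label $b_j\omega_{v_j}$. Then $u^*$ has the label

$$a\omega_u-b_1\omega_{v_1}-b_2\omega_{v_2}-b_3\omega_{v_3}\pmod n.\tag{7}$$

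This label determines $(a,b_1,b_2,b_3)$. Indeed, subtracting it from $(m-1)\omega_u$ gives, modulo $n$, the number smaller than $m^4$ whose base-$m$ digits are $m-1-a,b_1,b_2,b_3$ in a known order. If $u$ has depth $2(i-1)$, give the label (7) at $u^*$ the weight of the rule $a\to(b_1,b_2,b_3)$ of level $i$. All other weights are 0.

A legal labeling that avoids the prohibited labels encodes a derivation of the same weight. Conversely, every derivation is encoded by such a labeling. To see this, label each $u^*$ according to (7), and label each child of $u$ by the sum of the labels of its two children. Below the nodes $u^*$ and below the deepest marked nodes, split every label $z$ as $z+0$. By Lemmas 2 and 7, the program has size at least $k^{d/3}=n^{\Omega(\log n)}$.

For maximization, let $X$ be the sum of all weights, and replace each weight $x_e$ by $X-x_e$. The maximum for the new weights equals $nX$ minus the minimum for the old ones. So one more term turns a program for maximization into a program for minimization. ∎

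For the traveling salesman problem, one application of Lemma 5 is enough.

*Proof of Theorem 3.* Let $A$ be the homogeneous set of characteristic vectors of Hamiltonian cycles in $K_n$. By Lemma 2, a program of size $S$ gives a system of $S$ equations tracking $A$, and we may assume that $S\ge2$.

For an integer $r$, put $q=(5000r)^2$ and $M=20q$, and take the matrix $H$ of Lemma 6. Its entries sum to $3M$. So the condition $Hy=Hy'$ on vectors $y,y'\in\{0,1\}^M$ is checked by a Boolean circuit of size $O(M)$. With auxiliary variables, it is expressed by a 3-CNF of size $O(M)$.

We use the standard reduction from 3-SAT to Hamiltonian cycles, in which a variable is represented by a chain of length proportional to its number of occurrences (see, e.g., [4, Section 3.4]). It gives a graph of linear size with one designated edge per variable. The restrictions of Hamiltonian cycles to these edges are exactly the satisfying assignments. The graph can be padded by subdividing an edge at a vertex of degree two. So we can choose $r=\Theta(\sqrt n)$ and make the graph have exactly $n$ vertices.

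Partition the $M$ columns into groups of size $r$. Let $\rho$ be the linear map that reads off $y-y'$ from the designated edges. For a light set $Z$, let $F_Z$ consist of the Hamiltonian cycles of our graph for which both $y$ and $y'$ vanish on $Z$. This set contains a cycle with $y=y'=0$, and so it is a face of $A$. Moreover, $\rho$ maps $\operatorname{dir}F_\emptyset$ into $\ker H$.

Suppose that $r\ge100\log S$. By (S2) and (S3), some state has the face $F_\emptyset$. Lemma 5 with $D=\emptyset$, together with (S1), gives a light set $Z$ such that $\rho$ is constant on $F_Z$. This constant must be 0.

On the other hand, fix $10q$ columns outside $Z$. There are $2^{10q}$ vectors $y\in\{0,1\}^M$ supported on them. Their images $Hy$ are vectors in $\mathbb N^q$ with sum of entries at most $30q$, and the number of such vectors is

$$\binom{31q}{q}\le(31e)^q<2^{10q}.$$

So two distinct vectors $y,y'$ have the same image. They give a cycle in $F_Z$ on which $\rho$ is nonzero, a contradiction. Hence $S>2^{r/100}=2^{\Omega(\sqrt n)}$. ∎

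## 6. Concluding remarks

*Integer weights.* Suppose that in every term $c\,g_u+\ell(x)$ the function $\ell$ is linear, and that $c$ and all coefficients of $\ell$ are $0$ or $\pm1$. Let $B$ bound both the size of the program and the entries of the feasible solutions. The hyperplanes through the origin with integer coefficients of absolute value at most $2B$ cut $\mathbb R_+^N$ into cones. On each cone, both the output of the program and the optimum are linear.

By Cramer's rule, each cone is generated by integer vectors with entries at most $(2BN)^N$. A program that is correct on these vectors is therefore correct on all nonnegative weights. So, for such programs, Theorems 1–3 hold even if correctness is required only on integer weights with $n^{O(1)}$ bits.

*Depth of neural networks.* A ReLU network with $w$ neurons in $h$ hidden layers can be turned into an incremental program of size at most $(w+3)^{h+1}$. Indeed, $g+c\cdot\max\{0,z\}$ is the maximum or the minimum of $g$ and $g+cz$, according to the sign of $c$. If $t_j$ terms suffice to add a multiple of a neuron in the first $j$ layers to a given value, then we can take $t_0=0$ and $t_j=3+wt_{j-1}$.

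Thus, in the range of Theorem 1, every ReLU network solving $P_{n,d}$ exactly on all nonnegative weights satisfies $(w+3)^{h+1}\ge n^{d/150}$. Networks of polynomial size need $\Omega(d)$ layers for this recursion, whatever real parameters they use.

*An open problem.* Our exponential gap is for a problem whose feasible solutions have large entries. We do not know whether some 0-1 problem requires incremental programs of exponential size while having non-incremental $(\min,+,-)$ algorithms of polynomial size.
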